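\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\et}{\mathbf{e}_\theta}

\begin{document}
\title{\LARGE \bf Exact Density Tracking for Heterogeneous Underactuated Stochastic Systems on the Torus by Convex Backstepping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks which position densities a heterogeneous swarm can track with zero asymptotic mean-field error when its agents have drift and may have fewer inputs than position coordinates.
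We consider smooth, positive, time-periodic (or constant) targets on a torus, and agents with noisy actuators whose nominal dynamics are stable, hypoelliptic and irreducible.
We introduce convex cascades, a class of systems containing strict-feedback chains, unicycles, surface vessels and constant-speed vehicles.
If the inputs are unconstrained and the nominal position marginals are smooth, every smooth positive solution of a convexified first-order model is tracked exactly, globally and exponentially by a bounded smooth decentralized feedback.
The converse holds when the internal states are compact or the dynamics do not depend on position.
For position-independent dynamics with convex input constraints, we prove that a target is exactly trackable if and only if a slightly higher-contrast version of it is approximately trackable by arbitrary centralized controllers.
This needs no structural assumption for trigonometric polynomial targets, and only one nondegenerate cascade among the types for smooth targets.
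As an example, vehicles of fixed speed with unconstrained steering and no position noise can track a target if and only if its $\infty$-Wasserstein speed is uniformly below their own.
\end{abstract}

\section{Introduction}
Many tasks for a large swarm prescribe only the spatial density of its members.
The members themselves have inertia, headings and nonholonomic constraints, and they need not be alike.
This work is concerned with the density trajectories that such a swarm can realize exactly.

Most density controllers are designed for first-order agents whose velocity can be commanded freely \cite{eren,zheng2020,kalise}.
Driftless bracket-generating agents are also well understood.
Positive densities can be stabilized \cite{elamvazhuthi2023} and tracked \cite{khesin,elamvazhuthi2026}, essentially because the control fields alone generate every direction.
For linear agents, there are results on assigning Gaussian laws \cite{chen} and ultimate bounds on tracking errors \cite{lee}.
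Vehicles whose velocity jumps at controlled random times can be given a prescribed stationary density \cite{mesquita}.

Zheng, Han and Lin \cite{zheng2021} posed the density control problem for heterogeneous higher-order stochastic agents and treated the strict-feedback case by backstepping.
Their design makes each agent's velocity follow a desired velocity field.
This has two consequences.
First, noise prevents perfect following, and their error bound contains terms that do not decay.
Second, each agent must be able to produce every velocity.
A wheeled robot must therefore be controlled through a point off its axle, and a vehicle that cannot slow down is excluded.

We remove both limitations by not asking any agent to follow the virtual control.
The density depends only on the \emph{average} velocity of the agents at a location, and this average ranges over a convex hull.
The same is true at every stage of a cascade.
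We therefore apply backstepping to the joint density of all states, and realize each virtual control as a conditional mean.
We work on a torus with smooth positive periodic targets, noisy actuators and Assumption \ref{as:1} below, and obtain the following results.
\begin{enumerate}
\item A swarm of \emph{convex cascades} with unconstrained inputs and smooth nominal marginals exactly tracks every smooth positive solution of a convexified first-order model. If the internal states are compact or the dynamics are position-independent, it exactly tracks nothing else (Theorem \ref{thm:hull}).
\item For position-independent dynamics with convex input constraints, approximate tracking with a margin is equivalent to exact tracking by smooth decentralized feedback (Theorem \ref{thm:exact}). For trigonometric polynomial targets this needs no cascade structure. For smooth targets, one nondegenerate cascade among the types suffices.
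\item With unconstrained inputs, any mixture of strict-feedback chains, unicycles and surface vessels tracks every target. For constant-speed vehicles we determine the trackable targets and, for rate steering without position noise, the minimum transfer time.
\end{enumerate}

Several ingredients come from elsewhere.
Prescribing a joint density and solving for the control is the approach of \cite{mesquita}, which is the closest earlier work in spirit.
Enlarging a control system by convex combinations and brackets is classical \cite{jurdjevic}, but for a single trajectory it gives approximate tracking with rapidly oscillating inputs.
Eliminating fictitious controls by explicit operators goes back to \cite{gromov}, and was used for Fokker--Planck equations in \cite{duprez}.
For inputs in a fixed compact set, occupation measures yield a measurable Markov control \cite{kurtz}.
Theorem \ref{thm:exact} starts from that fact, but gives a smooth control and allows the approximating inputs to grow without bound.

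Section \ref{sec:pre} collects notation and two known theorems, and Section \ref{sec:problem} states the problem.
Sections \ref{sec:back} and \ref{sec:exact} contain the main results.
Section \ref{sec:robots} applies them to mobile robots.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
A \emph{flat space} is a finite product of lines and circles, with Lebesgue measure.
Let $\Omega=\R^n/\mathbb{Z}^n$.
Fix a period $T>0$, let $\Sp=\R/T\mathbb{Z}$, and give $G=\Sp\times\Omega$ its uniform probability measure.
The relative interior of the convex hull of a set is denoted by $\operatorname{ri\,conv}$, and Wasserstein distances on $\Omega$ by $W_1$ and $W_\infty$.
For a signed measure $\mu$ and a weight $V$, let $\|\mu\|_V=\int V\,d|\mu|$.
For a vector field $b$ and a symmetric matrix field $a$, let
\[
\D(b,a)=\nabla\cdot b-\sum_{i,l}\partial_i\partial_l a_{il}.
\]
The Fokker--Planck equation $\partial_t\rho=L^*\rho$ of the generator $L=b\cdot\nabla+\operatorname{Tr}(a\nabla^2)$ then reads $\partial_t\rho+\D(\rho b,\rho a)=0$.

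\subsection{Degenerate diffusions}
Let $L=Y_0+\frac12\sum_{i\ge1}Y_i^2$, where the $Y_i$ are smooth, possibly time-dependent, vector fields.
We say that $L$ satisfies \emph{H\"ormander's condition} if $\partial_t+Y_0,Y_1,Y_2,\dots$ and their iterated brackets span all space-time directions at every point.
Adding smooth combinations of $Y_1,Y_2,\dots$ to $Y_0$ preserves this condition.

\begin{theorem}[\cite{hormander,ichihara}]\label{thm:hor}
Under H\"ormander's condition, every distributional solution of $\partial_t\rho=L^*\rho$ on an open set is smooth.
If $L$ is time-invariant, its transition probabilities at positive times have densities that are jointly continuous in the two endpoints.
\end{theorem}

\begin{theorem}[\cite{trevisan}]\label{thm:sup}
Let $b$ and $a\ge0$ be Borel.
Let probability measures $\mu_t$ on a flat space solve $\partial_t\mu=L^*\mu$ in distributions on a bounded time interval, with $\iint(\|b\|+\|a\|)\,d\mu_t\,dt<\infty$.
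After modification on a null set of times, $\mu_t$ is the law at time $t$ of a solution of the martingale problem for $L$.
\end{theorem}

The reference treats Euclidean spaces. The flat case follows by embedding each circle in a plane.

\section{Problem formulation}\label{sec:problem}
The swarm consists of finitely many types $j$, with fractions $\pi_j>0$ that sum to one.
An agent of type $j$ has state $z=(x,\eta)\in M^j=\Omega\times H^j$, where $x$ is its position and the internal state $\eta$ lies in a flat space $H^j$.
It obeys the It\^o equation
\begin{equation}\label{eq:agent}
dz=f^j(z)dt+B^j(z)(u\,dt+\nu^jd\beta)+g^j(z)dW.
\end{equation}
The coefficients are smooth, and the Wiener processes $\beta,W$ of all agents are independent.
The input takes values in an open convex set $U^j\subset\R^{m_j}$ that contains $0$.
The actuator noise level $\nu^j>0$ can be arbitrarily small, and it can be injected as dither if the plant lacks it.
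The drift may include an inner loop that stabilizes the internal state, in which case $u$ is the input added to that loop.

We omit $j$ when discussing a single type.
Put $a=\frac12(\nu^2BB^T+gg^T)$ and
\[
A(z,u)=\big(f(z)+B(z)u,\ a(z)\big),
\]
and let $L^u$ be the corresponding generator.
Under a feedback $u(t,z)$, the law of the state satisfies
\begin{equation}\label{eq:FP}
\partial_t\rho+\D\big(\rho\,A(z,u(t,z))\big)=0.
\end{equation}
We call the system with $u=0$ \emph{nominal}.
The following is assumed throughout.

\begin{assumption}\label{as:1}
Each type has the following properties.
\begin{itemize}
\item[(i)] There is a smooth $V\ge1$ with compact sublevel sets such that $\|f\|+\|B\|+\|a\|\le CV$. For each $R$ there are $\gamma_R,C_R>0$ with $L^uV\le-\gamma_RV+C_R$ whenever $\|u\|\le R$.
\item[(ii)] $L^0$ satisfies H\"ormander's condition, with the columns of $\nu B$ and $g$ as $Y_1,Y_2,\dots$
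\item[(iii)] For some $T_0>0$, the nominal state at time $T_0$ lies in any given nonempty open set with positive probability, from every initial state.
\end{itemize}
\end{assumption}

By the support theorem \cite{stroock}, (iii) holds if the Stratonovich form of \eqref{eq:agent} is approximately controllable in time $T_0$ when the noises are replaced by inputs.
A type is \emph{position-independent} if its coefficients do not depend on $x$.
In that case we average $V$ over $x$, so that $V$ does not depend on $x$ either.

A \emph{target} is a smooth $p_*:G\to(0,\infty)$ with $\int_\Omega p_*(t,x)dx=1$ for all $t$.
An \emph{admissible feedback} is a compactly supported smooth map $u:\Sp\times M\to U$.
It is bounded, and it uses only a clock and the agent's own state.
The mean-field density is $p(t)=\sum_j\pi_j\operatorname{Law}(x^j(t))$.

\begin{definition}
A target is \emph{exactly trackable} if there are admissible feedbacks $u^j$ and constants $C,\lambda>0$ such that, for all initial laws and all $t>0$,
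\begin{equation}\label{eq:track}
\|p(t)-p_*(t)\|_{L^1}\le Ce^{-\lambda t}\sum_j\E[V^j(z^j(0))].
\end{equation}
\end{definition}

\begin{definition}\label{def:approx}
A target is \emph{approximately trackable} if there is a sequence of finite swarms, with type fractions tending to $\pi_j$, along which
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E\Big[W_1\Big(\frac1N\sum_{i=1}^N\delta_{x^i(s)},p_*(s)\Big)\Big]ds\to0.
\]
Each swarm has deterministic initial states and arbitrary nonanticipating inputs, with values in compact subsets of the $U^j$ that may depend on the swarm.
\end{definition}

Definition \ref{def:approx} allows centralized, randomized and history-dependent control, and gains that diverge as the error shrinks.
Under admissible feedbacks the agents are independent, so the empirical average of a test function $\phi$ has variance at most $\|\phi\|_\infty^2/N$ at all times.
In particular, exact trackability implies approximate trackability.

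\begin{problem}[Exact density tracking]
Characterize the exactly trackable targets, and construct feedbacks that track them.
\end{problem}

\section{Convex backstepping density control}\label{sec:back}

\subsection{Stability of the closed loop}
We first show that every bounded feedback makes the law forget its initial value.
It will then be enough to construct one solution of \eqref{eq:FP} with the right marginal.
Part (a) uses the Harris argument of \cite{hairer}.

\begin{lemma}\label{lem:stab}
Let $u(t,z)$ be a Borel feedback with $\|u\|\le R$.
The constants below depend only on $R$ and the model.
\begin{itemize}
\item[(a)] The closed loop is well posed in law, and the laws of any two solutions satisfy $\|\mu_t-\mu'_t\|_V\le Ce^{-\lambda(t-s)}\|\mu_s-\mu'_s\|_V$ for $t\ge s$.
\item[(b)] If $u$ is periodic, \eqref{eq:FP} has a unique periodic probability solution $\rho^u$ with $\int_\Sp\|\rho^u_t\|_Vdt<\infty$. It is the law of a closed-loop solution, it is absolutely continuous, and $\sup_t\|\rho^u_t\|_V\le C$.
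\item[(c)] If $u$ is admissible, $\rho^u$ is smooth and positive, and every signed periodic solution of \eqref{eq:FP} in $L^1(V\,dt\,dz)$ is a multiple of $\rho^u$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The nominal equation has a unique solution, which does not explode by Assumption \ref{as:1}(i).
The feedback shifts $\beta$ by the bounded drift $u/\nu$, so Girsanov's theorem gives existence and uniqueness in law.
Let $P$ and $P^0$ be the closed-loop and nominal kernels over an interval of length $\tau=T_0+1$.
Then $PV\le\vartheta V+C_1$ with $\vartheta<1$.
Let $Q=\{V\le4C_1/(1-\vartheta)\}$.

By Theorem \ref{thm:hor}, the nominal time-one transition density is bounded below on a product $O\times O'$ of nonempty open sets.
The probability of being in $O$ at time $T_0$ is positive and lower semicontinuous in the initial state, hence bounded below on $Q$.
So there is $\alpha_0>0$ with
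\[
P^0(z,E)+P^0(z',E^c)\ge\alpha_0
\]
for all $z,z'\in Q$ and Borel sets $E$.
Girsanov's formula and the Cauchy--Schwarz inequality give $P(z,E)\ge e^{-R^2\tau/\nu^2}P^0(z,E)^2$.
Thus the displayed bound holds for $P$ with $\alpha=\frac12\alpha_0^2e^{-R^2\tau/\nu^2}$ in place of $\alpha_0$.

Put $c=\alpha/(2C_1)$ and $\Sigma=V(z)+V(z')\ge2$.
Then
\[
\|P(z,\cdot)-P(z',\cdot)\|_{1+cV}\le
\begin{cases}
2-\alpha+c\vartheta\Sigma,& z,z'\in Q,\\
2+c\frac{1+\vartheta}{2}\Sigma,&\text{otherwise}.
\end{cases}
\]
Both bounds are at most $\vartheta'(2+c\Sigma)$ for a constant $\vartheta'<1$.
Coupling the positive and negative parts of a measure of zero mass shows that $P$ contracts its $(1+cV)$-norm by $\vartheta'$.
Iteration, with the Lyapunov bound on the last incomplete interval, gives (a).

(b) By (a), an iterate of the period map is a contraction, so there is a unique periodic law with finite $V$-moment.
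The Lyapunov inequality bounds this moment.
The law is absolutely continuous because the closed-loop and nominal kernels are equivalent.
By Theorem \ref{thm:sup}, any periodic probability solution with the stated integrability is such a law.

(c) Smoothness follows from Theorem \ref{thm:hor}.
By Assumption \ref{as:1}(iii) and equivalence of the kernels, each $\rho^u_t$ is positive on a dense open set.
Write $(L^u)^*=\tilde L+c_0$, where $\tilde L$ has no term of order zero.
In reversed time, $\tilde L$ satisfies H\"ormander's condition.
Let $\tilde z$ be its diffusion started from $(t,z)$ and killed on leaving a ball around $z$.
It\^o's formula gives
\[
\rho^u(t,z)\ge e^{-Cs}\E\big[\rho^u(t-s,\tilde z(s));\ \text{not killed}\big].
\]
For small $s>0$ the killed law has a nonzero continuous density, by Theorem \ref{thm:hor}.
Hence $\rho^u(t,z)>0$.

Finally, let $h$ be a signed periodic solution, which is smooth.
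For $\Phi(s)=\sqrt{s^2+\epsilon^2}$, convexity gives
\[
(\partial_t-(L^u)^*)\Phi(h)\le c_0\big(h\Phi'(h)-\Phi(h)\big)\le\epsilon|c_0|.
\]
So $(\partial_t-(L^u)^*)|h|$ is a nonpositive measure on $\Sp\times M$.
Test it with spatial cutoffs that increase to one and whose first two derivatives tend uniformly to zero.
Since the coefficients are integrable against $|h|$, the measure vanishes.
Thus $|h|\pm h$ are nonnegative solutions, and the same cutoffs show that their masses are constant.
By (b), both are multiples of $\rho^u$.
\end{proof}

Let $\mathcal{S}^j\subset L^1(G)$ be the set of position marginals $\int\rho^ud\eta$ over all admissible feedbacks of type $j$, and let
\[
\mathcal{S}=\sum_j\pi_j\mathcal{S}^j .
\]
By Lemma \ref{lem:stab}, a target is exactly trackable if and only if it belongs to $\mathcal{S}$.
By uniqueness, the nominal density $\rho^0$ does not depend on $t$.
For a position-independent type it does not depend on $x$ either.

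\subsection{Convex cascades}
Split the state into stages $z=(z_1,\dots,z_r)$, where $z_1=x$ and each $z_k$ lies in a flat space.
Write
\[
y_k=(z_1,\dots,z_k),\qquad\zeta_k=(z_{k+1},\dots,z_r,u),
\]
with $u$ ranging over $\R^m$.
Let $A_k(y_k,\zeta_k)$ consist of the components of the drift and the block of $a$ that belong to $y_k$.
The coefficients that the later stages can produce on average form the set
\[
K_k(y_k)=\operatorname{ri\,conv}\{A_k(y_k,\zeta_k):\zeta_k\text{ arbitrary}\}.
\]
A smooth vector field $Y$ on the space of $y_k$ is \emph{free} if $K_k(y)+\R\,(Y(y),0)=K_k(y)$ for all $y$.

\begin{definition}\label{def:cascade}
A type is a \emph{convex cascade} if its state can be split so that:
\begin{itemize}
\item[(i)] for $1\le k\le r$, the dimension of $K_k(y)$ does not depend on $y$;
\item[(ii)] for $2\le k\le r$, each coordinate field of $z_k$ is a finite combination, with smooth coefficients, of free fields and their iterated brackets.
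\end{itemize}
\end{definition}

Strict feedback requires the map from each stage to the drift of the preceding one to be invertible.
Definition \ref{def:cascade} involves only convex hulls, and it does not require $K_1$ to be large.

\begin{lemma}\label{lem:select}
Under Definition \ref{def:cascade}(i), the affine hulls of the $K_k(y)$ form a smooth bundle, in which $\mathcal{K}_k=\{(y,\xi):\xi\in K_k(y)\}$ is open.
There are a smooth section $\bar\xi_k(y)\in K_k(y)$ and a smooth function $\kappa_k(y,\xi;\zeta)\ge0$, defined for $(y,\xi)\in\mathcal{K}_k$, such that
\begin{equation}\label{eq:kappa}
\int\kappa_k\,d\zeta=1,\qquad\int A_k(y,\zeta)\kappa_k\,d\zeta=\xi .
\end{equation}
For $(y,\xi)$ in a compact subset of $\mathcal{K}_k$, the supports in $\zeta$ lie in a common compact set.
\end{lemma}

\begin{proof}
Fix $(y_0,\xi_0)\in\mathcal{K}_k$ and let $d=\dim K_k$.
As a relative interior point, $\xi_0$ is a convex combination, with positive weights, of finitely many points $A_k(y_0,\zeta^i)$ that affinely span $K_k(y_0)$.
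Let $\chi_i$ be smooth probability densities with small supports near $\zeta^i$.
Let $\Gamma(y)$ be the matrix with columns $(1,\int A_k(y,\zeta)\chi_i\,d\zeta)$.

The rank of $\Gamma$ never exceeds $d+1$.
If the supports are small enough, the rank equals $d+1$ at $y_0$, hence nearby, and $\Gamma(y_0)\alpha^0=(1,\xi_0)$ for a vector $\alpha^0$ with positive entries.
So the affine hulls and the pseudoinverse $\Gamma^+$ are smooth near $y_0$.
For $\xi$ in the affine hull of $K_k(y)$, the vector
\[
\alpha(y,\xi)=\alpha^0+\Gamma(y)^+\big((1,\xi)-\Gamma(y)\alpha^0\big)
\]
solves $\Gamma\alpha=(1,\xi)$, and its entries are positive near $(y_0,\xi_0)$.
This proves openness, and $\sum_i\alpha_i\chi_i$ satisfies \eqref{eq:kappa} locally.
Likewise, $\sum_i\alpha_i^0\int A_k\chi_i\,d\zeta$ is a local section.
All requirements are convex, so locally finite partitions of unity give $\kappa_k$ and $\bar\xi_k$.
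\end{proof}

\begin{lemma}\label{lem:div}
Consider a convex cascade and $k\ge2$.
Let $F(t,y_k)$ be smooth, periodic and compactly supported, with $\int F\,dz_k=0$.
There is a smooth, periodic, compactly supported field $Y[F]$, free at each time, with $\nabla\cdot Y[F]=-F$.
It depends linearly on $F$.
For $F$ supported in a fixed compact set, $Y[F]$ is supported in a fixed compact set and $\|Y[F]\|_{C^s}\le C_s\|F\|_{C^{s+s_0}}$ for some $s_0$ and all $s$.
\end{lemma}

\begin{proof}
Let $\varsigma$ be a coordinate of $z_k$ and $\chi(\varsigma)$ a bump of integral one.
The function $F-\chi\int F\,d\varsigma$ has a compactly supported primitive in $\varsigma$.
Treat the remainder $\chi\int F\,d\varsigma$ in the same way with the next coordinate.
After the last coordinate the remainder is zero.
Thus $-F$ is the divergence of a combination of the coordinate fields of $z_k$.
Expand these by Definition \ref{def:cascade}(ii), and remove the brackets by repeated use of
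\[
\nabla\cdot(\phi[Y,Y'])=\nabla\cdot\big((\nabla\cdot(\phi Y'))Y-(\nabla\cdot(\phi Y))Y'\big).
\]
This identity is the adjoint of $[Y,Y']=YY'-Y'Y$.
Each use preserves supports and costs one derivative.
\end{proof}

\subsection{Recursive design}
The virtual system in our design is a first-order swarm whose drift and diffusion are chosen in $K_1$:
\begin{equation}\label{eq:first}
\begin{aligned}
&\partial_tp^j+\D(p^j\xi^j)=0,\qquad\xi^j(t,x)\in K_1^j(x),\\
&\sum_j\pi_jp^j=p_* .
\end{aligned}
\end{equation}
A \emph{regular solution} of \eqref{eq:first} consists of targets $p^j$ and smooth fields $\xi^j$ on $G$.
We need one regularity property of the nominal system.

\begin{assumption}\label{as:2}
The nominal marginals $p^0=\int\rho^0d\eta$ and $J^0=\int A_1(z,0)\rho^0d\eta$ agree almost everywhere with smooth functions on $\Omega$.
\end{assumption}

This is automatic if $H$ is compact or the type is position-independent.
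For strict-feedback chains it is verified in Section \ref{sec:robots}.
Integrating the nominal equation over $\eta$ gives $\D J^0=0$.

Fix a convex cascade satisfying Assumption \ref{as:2}, and let $(q,\xi)=(p^j,\xi^j)$ be its component of a regular solution.
Let $\mu^0(z,u)>0$ be the product of $\rho^0(z)$ and the standard Gaussian density in $u$.
We look for a joint density of state and input of the form $\epsilon\mu^0+\delta$, with $\delta(t,z,u)$ smooth and compactly supported.
Write $\langle\cdot\rangle_k$ for integration over $\zeta_k$, and define the residual of the first $k$ stages by
\[
\mathcal{R}_k\delta=\partial_t\langle\delta\rangle_k+\D\langle A_k\delta\rangle_k .
\]
Derivatives in $z_k$ integrate to zero, so
\begin{equation}\label{eq:res}
\int\mathcal{R}_k\delta\,dz_k=\mathcal{R}_{k-1}\delta .
\end{equation}
We cancel the residuals one at a time.

\emph{Step 1.}
Let $q'=q-\epsilon p^0$ and $\xi'=(q\xi-\epsilon J^0)/q'$.
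The field $\xi'$ takes values in the affine hull of $K_1$ and tends uniformly to $\xi$ as $\epsilon\to0$.
Since $\mathcal{K}_1$ is open and $G$ is compact, we can fix $\epsilon>0$ so that $q'>0$ and $\xi'\in K_1$ everywhere.
Set
\[
\delta_1=q'\,\kappa_1(x,\xi';\zeta_1)\ge0 .
\]
By \eqref{eq:kappa}, $\langle\delta_1\rangle_1=q'$ and
\[
\mathcal{R}_1\delta_1=\partial_tq+\D(q\xi)-\epsilon\D J^0=0 .
\]

\emph{Step $k$, for $2\le k\le r$.}
Suppose $\mathcal{R}_{k-1}\delta_{k-1}=0$.
By \eqref{eq:res} and Lemma \ref{lem:div}, the field $Y=Y[\mathcal{R}_k\delta_{k-1}]$ is defined.
It vanishes outside a compact set of points $y$.
Choose $c_k>0$ so small that $c_k\kappa_k(y,\bar\xi_k;\zeta)\le(\epsilon/r)\mu^0(y,\zeta)$ for all $y$ in that set and all $\zeta$.
Since $Y$ is free, we may define
\begin{equation}\label{eq:step}
\begin{aligned}
\delta_k=\delta_{k-1}&+c_k\kappa_k\big(y,\bar\xi_k+(Y/c_k,0);\zeta\big)\\
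&-c_k\kappa_k\big(y,\bar\xi_k;\zeta\big).
\end{aligned}
\end{equation}
The correction vanishes wherever $Y=0$, so it has compact support.
By \eqref{eq:kappa}, it leaves $\langle\delta\rangle_k$ unchanged and adds $(Y,0)$ to $\langle A_k\delta\rangle_k$.
Therefore
\[
\mathcal{R}_k\delta_k=\mathcal{R}_k\delta_{k-1}+\nabla\cdot Y=0,\qquad\langle\delta_k\rangle_1=q',
\]
and $\delta_k\ge\delta_{k-1}-(\epsilon/r)\mu^0$.

After Step $r$ we have $\epsilon\mu^0+\delta_r\ge(\epsilon/r)\mu^0$.
The control law is the conditional mean of the input:
\begin{equation}\label{eq:law}
\rho=\epsilon\rho^0+\int\delta_r\,du,\qquad u_*(t,z)=\frac1\rho\int u\,\delta_r\,du .
\end{equation}

\begin{theorem}\label{thm:hull}
Let every type be a convex cascade with $U^j=\R^{m_j}$ that satisfies Assumptions \ref{as:1} and \ref{as:2}, and let $p_*$ be a target.
\begin{itemize}
\item[(a)] If \eqref{eq:first} has a regular solution, then $p_*$ is exactly trackable, and the feedbacks \eqref{eq:law} achieve \eqref{eq:track}. They are time-invariant if the regular solution is.
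\item[(b)] Suppose that each type has compact $H^j$ or is position-independent. If $p_*$ is exactly trackable, then \eqref{eq:first} has a regular solution.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We have $\rho\ge(\epsilon/r)\rho^0>0$, so $u_*$ is admissible.
Since $A$ is affine in $u$,
\[
\rho A(z,u_*)=\epsilon\rho^0A(z,0)+\langle A\delta_r\rangle_r .
\]
The nominal equation and $\mathcal{R}_r\delta_r=0$ show that $\rho$ solves \eqref{eq:FP} with feedback $u_*$.
Its position marginal is $\epsilon p^0+q'=q$, and its $V$-moment is bounded.
By Lemma \ref{lem:stab}(b), $\rho=\rho^{u_*}$.
Hence $p^j\in\mathcal{S}^j$ for every $j$, and $p_*\in\mathcal{S}$.
No step introduces time dependence that is absent from $(q,\xi)$.

(b) For each type, let $u$ be its tracking feedback and $\rho=\rho^u$.
Define
\[
p^j=\int\rho\,d\eta,\qquad p^j\xi^j=\int A_1(z,u(t,z))\rho\,d\eta .
\]
These are smooth if $H$ is compact.
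In the position-independent case, let $P_s^0$ be the nominal kernel and $F=-\nabla\cdot(\rho Bu)$.
The function $F$ is smooth and compactly supported, and has zero mass at each time.
By Lemma \ref{lem:stab}(a),
\[
I(F)_t=\int_0^\infty F_{t-s}P_s^0\,ds
\]
converges in $\|\cdot\|_V$, uniformly in $t$.
The difference $\rho-\rho^0-I(F)$ is a periodic solution of the nominal equation with zero mass, so it vanishes by Lemma \ref{lem:stab}(c).
The operator $I$ commutes with translations in $(t,x)$.
Hence all $(t,x)$-derivatives of $\rho$ lie in $L^1(V\,dt\,dz)$.
By Sobolev embedding on $G$, their suprema over $G$ are integrable against $V\,d\eta$.
So $p^j$ and $\xi^j$ are smooth in this case too.

Integrating \eqref{eq:FP} over $\eta$ gives the equation in \eqref{eq:first}, and $p^j>0$.
As an average, $\xi^j(t,x)$ lies in the closure of $K_1(x)$.
Suppose that a linear functional $\ell$ attains its maximum over this closure at $\xi^j(t,x)$.
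The function $\ell(A_1(x,\eta,u))$ is affine in $u$ and bounded above, so it does not depend on $u$.
Since $\rho>0$, it equals the maximum for every $\eta$.
Thus $\ell$ is constant on $K_1(x)$, which shows that $\xi^j(t,x)$ is a relative interior point.
\end{proof}

\begin{remark}
The design uses periodicity only for compactness.
Suppose that $p^j,\xi^j$ are given on $[0,\infty)\times\Omega$ with all derivatives bounded, that $\inf p^j>0$, and that $(x,\xi^j)$ stays in a compact subset of $\mathcal{K}_1^j$.
The same steps give a bounded smooth feedback, and \eqref{eq:track} follows from Theorem \ref{thm:sup} and Lemma \ref{lem:stab}(a).
\end{remark}

\section{From approximate to exact density control}\label{sec:exact}
We now allow input constraints and types that are not cascades.
We show that the only obstructions to exact tracking are those that already prevent approximate tracking with a margin.

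For continuous $\psi:G\to\R$, let
\[
\Lambda_j(\psi)=\sup_{q\in\mathcal{S}^j}\int_G\psi q .
\]
This is the best long-run average of $\psi(t,x(t))$ that a single agent of type $j$ can obtain with admissible feedback.
Let $\overline{\mathcal{S}}$ be the weak closure of $\mathcal{S}$ among measures on $G$.

\begin{lemma}\label{lem:closure}
The set $\mathcal{S}$ is convex, and every approximately trackable target lies in $\overline{\mathcal{S}}$.
If all types are position-independent, then $\mathcal{S}$ contains $1$ and is invariant under convolution with smooth probability densities on $G$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:FP} is linear in $(\rho,w)$, where $w=\rho u$.
A convex combination of such pairs has a smooth positive $\rho$ and a smooth compactly supported $w$, and $w/\rho\in U$ by convexity.
So it comes from an admissible feedback.
For position-independent types, the same argument applies to averages of translates.
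The feedback $u=0$ then gives $1\in\mathcal{S}$.

Consider one swarm from Definition \ref{def:approx} and one type.
Its inputs lie in a compact convex set $U_0\subset U$ that contains $0$.
Choose an agent $i$ of this type and a time $t\in[0,kT]$ uniformly at random, and take the law of $(t\bmod T,z^i(t),u^i(t))$.
By Assumption \ref{as:1}(i), these laws have bounded $V$-moments.
So they converge along a subsequence of $k\to\infty$, which can be chosen the same for all types.
By It\^o's formula, the limit annihilates $(\partial_t+L^u)\phi$ for every $\phi\in C_c^\infty(\Sp\times M)$.
Let $\bar u(t,z)\in U_0$ be the conditional mean of $u$ under the limit.
By Lemma \ref{lem:stab}(b), the $(t,z)$-marginal of the limit is $\rho^{\bar u}$.
Testing with Lipschitz functions shows that, along the sequence of swarms, the $\pi$-mixtures of the position marginals of these laws converge weakly to $p_*$.

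It remains to approximate $\bar u$.
Cutting off and mollifying gives admissible feedbacks $u_l$ with values in $U_0$ and $u_l\to\bar u$ almost everywhere.
Start the closed loops of $\bar u$ and $u_l$ from $\rho^{\bar u}_t$ and run them for $k$ periods.
By Girsanov's theorem, the relative entropy of the first path law with respect to the second is at most
\[
\frac1{2\nu^2}\int_t^{t+kT}\!\!\int\|u_l-\bar u\|^2\rho^{\bar u}\,dz\,ds,
\]
which tends to zero as $l\to\infty$.
Pinsker's inequality and Lemma \ref{lem:stab} give
\[
\limsup_{l\to\infty}\sup_t\|\rho^{u_l}_t-\rho^{\bar u}_t\|_{L^1}\le Ce^{-\lambda kT}.
\]
Letting $k\to\infty$ completes the proof.
\end{proof}

A position-independent convex cascade is \emph{nondegenerate} if the affine hull of $K_1$ is invariant under translations by $\R^n\times\{0\}$.
For constant position noise, this says that the possible velocities do not lie in an affine hyperplane.

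\begin{lemma}\label{lem:local}
Suppose that all types are position-independent and that one of them is a nondegenerate convex cascade.
There are $s$ and $\epsilon_0>0$ such that $1+h\in\mathcal{S}$ for every smooth $h$ on $G$ with $\int h\,dx\equiv0$ and $\|h\|_{C^s}<\epsilon_0$.
\end{lemma}

\begin{proof}
We linearize the recursive design for that type, say $j$.
Let $\kappa_k'[Y]$ be the derivative of $\kappa_k$ in $\xi$ at $\bar\xi_k$ in the direction $(Y,0)$.
Differentiating \eqref{eq:kappa} gives $\langle\kappa_k'[Y]\rangle_k=0$ and $\langle A_k\kappa_k'[Y]\rangle_k=(Y,0)$.
By nondegeneracy, $\kappa_1'[Y]$ is defined for every $Y$.
Set
\begin{align*}
\delta_1&=h\,\kappa_1(x,\bar\xi_1;\cdot)-\kappa_1'\big[\nabla\Delta^{-1}(\partial_th+\D(h\bar\xi_1))\big],\\
\delta_k&=\delta_{k-1}+\kappa_k'\big[Y[\mathcal{R}_k\delta_{k-1}]\big].
\end{align*}
As before, $\mathcal{R}_k\delta_k=0$ and $\langle\delta_k\rangle_1=h$ for all $k$.
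By Lemma \ref{lem:div}, $\delta_r$ is supported in a compact set independent of $h$, and $\|\delta_r\|_\infty\le C\|h\|_{C^s}$ for some $s$.

For small $\|h\|_{C^s}$, the density $\rho=\rho^0+\pi_j^{-1}\int\delta_r\,du$ is positive, and the feedback $(\pi_j\rho)^{-1}\int u\,\delta_r\,du$ takes values in $U^j$.
Together they solve \eqref{eq:FP}, so $1+h/\pi_j\in\mathcal{S}^j$.
Let all other types use $u=0$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let all types be position-independent and satisfy Assumption \ref{as:1}, with arbitrary open convex input sets containing $0$.
Let $p_*$ be a target.
Assume that $p_*$ is a trigonometric polynomial on $G$, or that at least one type is a nondegenerate convex cascade.
Then the following are equivalent.
\begin{itemize}
\item[(i)] $p_*$ is exactly trackable.
\item[(ii)] For some $\epsilon>0$, the function $p_\epsilon=p_*+\epsilon(p_*-1)$ is an approximately trackable target.
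\item[(iii)] For some $\epsilon>0$ and all continuous $\psi$ with $\int_G\psi=0$,
\[
(1+\epsilon)\int_G\psi p_*\le\sum_j\pi_j\Lambda_j(\psi).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii).
For each type, let $u$ be its tracking feedback and put $\rho'=(1+\epsilon)\rho^u-\epsilon\rho^0$.
For small $\epsilon$, $\rho'$ is positive near the support of $u$, and $u'=(1+\epsilon)\rho^uu/\rho'$, extended by zero, is admissible.
By linearity, $\rho'$ solves \eqref{eq:FP} with feedback $u'$.
It has mass one, so $\rho'=\rho^{u'}$ by Lemma \ref{lem:stab}(c).
Summing over the types gives $p_\epsilon\in\mathcal{S}$, and $p_\epsilon>0$ for small $\epsilon$.

(ii)$\Rightarrow$(iii).
By Lemma \ref{lem:closure}, $p_\epsilon\in\overline{\mathcal{S}}$.
For $\psi$ of mean zero, $\int\psi p_\epsilon=(1+\epsilon)\int\psi p_*$.

(iii)$\Rightarrow$(i).
The function $p_\epsilon$ and all elements of the convex set $\mathcal{S}$ have mass one.
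So the Hahn--Banach theorem gives $q_l\in\mathcal{S}$ with $q_l\to p_\epsilon$ weakly.
Let $\Phi_d$ be the Fej\'er kernel of degree $d$ on $G$, which is a nonnegative trigonometric polynomial of mass one.
Then
\[
p_*=\frac{1}{1+\epsilon}\,\Phi_d*q_l+\frac{\epsilon}{1+\epsilon}\,(1+h),
\]
where
\begin{equation}\label{eq:h}
\epsilon h=(p_\epsilon-\Phi_d*p_\epsilon)+\Phi_d*(p_\epsilon-q_l).
\end{equation}
Note that $\int h\,dx\equiv0$.
By Lemma \ref{lem:closure}, it suffices to choose $d$ and $l$ so that $1+h\in\mathcal{S}$.

The first term of \eqref{eq:h} tends to zero in every $C^s$ as $d\to\infty$.
For fixed $d$, so does the second as $l\to\infty$.
If some type is a nondegenerate convex cascade, Lemma \ref{lem:local} finishes the proof.

Now let $p_*$ be a trigonometric polynomial.
Call a nonzero frequency $k$ of $G$ \emph{active} if $\hat q(k)\ne0$ for some $q\in\mathcal{S}$.
Fix such a $q$ and put $\gamma_k=|\hat q(k)|$.
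Convolving $q$ with the kernels $1+\cos(k\cdot(t,x)+\varphi)$ shows that $\mathcal{S}$ contains $1+\gamma_k\cos(k\cdot(t,x)+\varphi)$ for every phase $\varphi$.
By convexity, $1+h\in\mathcal{S}$ whenever $h$ is a real trigonometric polynomial with only active frequencies and
\begin{equation}\label{eq:wiener}
\sum_k|\hat h(k)|/\gamma_k\le1 .
\end{equation}
Every nonzero frequency of $p_\epsilon$ is active, because $\hat q_l\to\hat p_\epsilon$.
So both terms of \eqref{eq:h} have only active frequencies.
The first term has its frequencies in a fixed finite set, and it contributes less than $1/2$ to \eqref{eq:wiener} for large $d$.
Once $d$ is fixed, the same is true of the second term for large $l$.
\end{proof}

\section{Density control of mobile robots}\label{sec:robots}
In this section the inputs are unconstrained unless stated otherwise.
Let $\et=(\cos\theta,\sin\theta)^T$.

\subsection{Robots that track every target}
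We consider three families.
The first is the strict-feedback chain of \cite{zheng2021}, of any length $r\ge2$, with time-invariant coefficients and actuator noise:
\begin{align*}
dz_k&=z_{k+1}dt+g_k(z_1,\dots,z_k)dW,\qquad k<r,\\
dz_r&=\Big(u-\sum_{k=2}^rb_kz_k\Big)dt+\nu d\beta+g_r(z)dW.
\end{align*}
Here $z_2,\dots,z_r\in\R^n$, the $g_k$ are bounded with all derivatives, and the gains $b_k$ make the linear dynamics of $(z_2,\dots,z_r)$ Hurwitz.

The second is the underactuated surface vessel, with $n=2$:
\begin{align*}
dx&=(v\,\et+v_\perp\et^\perp)dt+\sqrt{2\sigma}\,dW,\qquad d\theta=\omega\,dt,\\
dv_\perp&=-(k_1v\omega+k_2v_\perp)dt,\\
d(v,\omega)&=\big(u-(v,\omega)\big)dt+\nu d\beta,
\end{align*}
where $k_1\ne0$, $k_2>0$ and $\sigma\ge0$ are constants.
The third is the torque-driven unicycle, obtained by deleting $v_\perp$.
It is the robot of \cite{zheng2021} with zero offset, for which the matrix inverted there is singular.

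\begin{corollary}\label{cor:all}
For any mixture of these three families, with parameters and position noises that may differ between types, every target is exactly trackable.
\end{corollary}

\begin{proof}
\emph{Chains.}
Each $K_k$ is an affine space in the direction of $z_k$, so the chain is a convex cascade.
A quadratic Lyapunov function gives Assumption \ref{as:1}(i), and its powers show that $\rho^0$ has all moments.
For $k<r$, the $k$-th block of the Stratonovich drift is $z_{k+1}$ plus a function of $y_k$.
The noise-free Stratonovich system is therefore feedback linearizable, which gives (iii).
The columns of $B$ and their first $r-1$ brackets with this drift form a block triangular matrix, with diagonal blocks $\pm I$ and entries of polynomial growth.
This gives (ii), with an inverse of polynomial growth.

For coefficients whose derivatives of all positive orders are bounded, the estimates of Kusuoka and Stroock \cite{kusuoka} bound every moment of the inverse Malliavin matrix of $z(1)$ by a polynomial in $\|z(0)\|$ and in the norm of this inverse at $z(0)$.
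Malliavin integration by parts then gives
\[
\big|\E[\partial^\alpha\phi(x(1))F(z(1))]\big|\le C_\alpha(1+\|z(0)\|)^{N_\alpha}\|\phi\|_\infty
\]
for every multi-index $\alpha$, where $F$ is $1$ or an entry of $A_1$.
Integrating over $z(0)$ against $\rho^0$ shows that all derivatives of $p^0$ and $J^0$ are finite measures.
So Assumption \ref{as:2} holds.

\emph{Vessels.}
Take $z_2=(\theta,v_\perp)$ and $z_3=(v,\omega)$.
No nontrivial linear combination of $v$, $\omega$ and $v\omega$ is bounded above, so the triples $(v,\omega,v\omega)$ have convex hull $\R^3$.
Hence $K_2$ is an affine space of dimension three, and $\partial_\theta$ and $\partial_{v_\perp}$ are free.
The fields $\partial_v,\partial_\omega$ are free at the last stage.
The function $V=1+v_\perp^2+C(v^4+\omega^4)$ satisfies (i) for large $C$.
Brackets of $\partial_v,\partial_\omega$ and the drift produce $\partial_{v_\perp}$, $\partial_\theta$, $\et\cdot\nabla$ and then $\et^\perp\cdot\nabla$, which gives (ii).
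For (iii), fast switching lets $v$, $\omega$ and $v\omega$ act approximately as three independent inputs.
In any given time one can then cancel $v_\perp$, turn, drive to the desired position, and set the remaining states.
The unicycle is treated in the same way.

In all cases $K_1^j(x)=\R^n\times\{\sigma^j(x)\}$, where $\sigma^j$ is the position block of $a^j$.
A regular solution of \eqref{eq:first} is $p^j=p_*$ and $\xi^j=(b^j,\sigma^j)$, with
\[
b^j=\big(\nabla\cdot(\sigma^jp_*)-\nabla\Delta^{-1}\partial_tp_*\big)/p_* .
\]
Theorem \ref{thm:hull}(a) applies.
\end{proof}

\subsection{Vehicles of constant speed}
Now let $n=2$ and
\begin{equation}\label{eq:dubins}
dx=v_0\et\,dt+\sqrt{2\sigma}\,dW,
\end{equation}
with common constants $v_0>0$ and $\sigma\ge0$.
The heading is steered either through its rate, $d\theta=u\,dt+\nu d\beta$, or through a stabilized scalar integrator chain driven by $u\,dt+\nu d\beta$, whose length may depend on the type.
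There is one input for two position coordinates.

\begin{corollary}\label{cor:speed}
For such a swarm, a target is exactly trackable if and only if, for some $v<v_0$,
\begin{equation}\label{eq:speed}
\int_\Omega\phi\,(\partial_tp_*-\sigma\Delta p_*)dx\le v\int_\Omega\|\nabla\phi\|p_*dx
\end{equation}
for all $t$ and all $\phi\in C^\infty(\Omega)$.
For $\sigma=0$ this is equivalent to
\[
\sup_{s\ne t}\frac{W_\infty(p_*(s),p_*(t))}{|t-s|}<v_0 .
\]
If \eqref{eq:speed} fails for $v=v_0$, the target is not even approximately trackable.
\end{corollary}

\begin{proof}
Each type is a position-independent convex cascade with $K_1=\{\|b\|<v_0\}\times\{\sigma I\}$.
Assumption \ref{as:1}(i) holds with a constant or quadratic $V$.
Brackets along the steering chain produce $\partial_\theta$, and two more produce $\et^\perp\cdot\nabla$ and $\et\cdot\nabla$, which gives (ii).
The heading can approximately follow any piecewise constant signal, which gives (iii) for $T_0>\operatorname{diam}(\Omega)/v_0$.

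Put $F=\partial_tp_*-\sigma\Delta p_*$.
By Theorem \ref{thm:hull}, exact trackability is equivalent to the existence of a smooth flux $J$ with $-\nabla\cdot J=F$ and $\|J\|<v_0p_*$.
(Sum the fluxes of the types in one direction, and take $p^j=p_*$ in the other.)
Such a flux gives \eqref{eq:speed}.

Conversely, assume \eqref{eq:speed} and fix $t_0$.
The Hahn--Banach theorem in $L^1(p_*(t_0)dx)$ gives a measurable flux at time $t_0$ that is bounded by $vp_*(t_0)$.
Let $\tilde J$ be a mollification of it, and set
\[
J(t)=\tilde J-\nabla\Delta^{-1}\big(F(t)+\nabla\cdot\tilde J\big).
\]
Then $-\nabla\cdot J=F$.
The term in parentheses is $F(t)$ minus the mollification of $F(t_0)$.
So $\|J\|<v_0p_*$ for a narrow mollifier and $t$ near $t_0$.
A partition of unity in $t$ gives the required flux.

Let $\sigma=0$.
The flow of $J/p_*$ gives the bound on $W_\infty$.
Conversely, coupling $p_*(t)$ and $p_*(t+s)$ within distance $vs$ and letting $s\to0$ gives \eqref{eq:speed}.

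Finally, every $q\in\mathcal{S}$ satisfies $-\int_G(\partial_t\phi+\sigma\Delta\phi)q\le v_0\int_G\|\nabla\phi\|q$ for all $\phi\in C^\infty(G)$.
This inequality passes to $\overline{\mathcal{S}}$.
Lemma \ref{lem:closure} and localization in time prove the last claim.
\end{proof}

These vehicles are nondegenerate cascades, so Theorem \ref{thm:exact} covers all targets when the steering command is limited to an interval.
For unconstrained rate steering, the controller is explicit.
Let $\rho(t,x,\theta)$ be smooth and positive, and suppose that $q=\int\rho\,d\theta$ and $J=v_0\int\et\rho\,d\theta$ satisfy $\partial_tq+\nabla\cdot J=\sigma\Delta q$.
Then
\begin{equation}\label{eq:explicit}
\begin{aligned}
u={}&\frac{\nu^2}{2}\partial_\theta\log\rho\\
&-\frac1\rho\int_0^\theta\big(\partial_t\rho+v_0\mathbf{e}_{\theta'}\!\cdot\!\nabla\rho-\sigma\Delta\rho\big)d\theta'
\end{aligned}
\end{equation}
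is periodic in $\theta$, and $\rho$ solves \eqref{eq:FP} with this feedback.
Given $(q,J)$ with $\|J\|<v_0q$, one can take
\begin{equation}\label{eq:vonmises}
\rho=q\,e^{\mathbf{l}\cdot\et-\Psi(\mathbf{l})},\qquad\nabla\Psi(\mathbf{l})=\frac{J}{v_0q}.
\end{equation}
Here $\Psi(\mathbf{l})=\log\int e^{\mathbf{l}\cdot\et}d\theta$, and $\nabla\Psi$ is a diffeomorphism of $\R^2$ onto the open unit disc.

\begin{proposition}
Consider \eqref{eq:dubins} with $\sigma=0$ and unconstrained rate steering.
Let $\rho_0,\rho_1$ be smooth positive probability densities of $(x,\theta)$, with position marginals $p_0,p_1$.
The infimum of the times in which a smooth time-varying feedback steers $\rho_0$ exactly to $\rho_1$ is $W_\infty(p_0,p_1)/v_0$.
\end{proposition}

\begin{proof}
No vehicle travels faster than $v_0$, which gives the lower bound.
For the upper bound, we build a smooth positive path $\rho$ with $\partial_tq+\nabla\cdot J=0$ and apply \eqref{eq:explicit}.

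Let $J_0$ be the flux of $\rho_0$.
Let $\chi:[0,\tau]\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ near $\tau$.
On $[0,\tau]$ take
\[
\rho=\chi\rho_0+\frac1{2\pi}\Big((1-\chi)p_0-(\nabla\cdot J_0)\int_0^t\chi\Big).
\]
Its flux is $\chi J_0$, and it is positive for small $\tau$.
Near $\tau$ it is constant in time, has uniform headings, and has marginal $p_0'=p_0+O(\tau)$.
In the same way, $\rho_1$ is reached in time $\tau$ from uniform headings and a marginal $p_1'=p_1+O(\tau)$.

By \eqref{eq:vonmises}, it remains to join $p_0'$ to $p_1'$ by paths $(q,J)$ with $\|J\|<v_0q$ and $J=0$ near their ends.
Let $\Phi$ be a heat kernel on $\Omega$.
The segment between $p_i'$ and $\Phi*p_i$, with flux given by $\nabla\Delta^{-1}$, can be traversed in a time that tends to zero with $\tau$ and the width of $\Phi$.
Choose random $X\sim p_0$ and $Z$ with $X+Z\sim p_1$ and $\|Z\|\le W_\infty(p_0,p_1)$.
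Set
\begin{align*}
q&=\E[\Phi(x-X-s(t)Z)],\\
J&=\dot s\,\E[Z\,\Phi(x-X-s(t)Z)],
\end{align*}
where $s$ increases smoothly from $0$ to $1$ and is constant near its ends.
This joins $\Phi*p_0$ to $\Phi*p_1$, with $\|J\|\le\dot s\,W_\infty(p_0,p_1)\,q$.
So any duration greater than $W_\infty(p_0,p_1)/v_0$ suffices for this part.
\end{proof}

\section{Conclusion}
This work studied exact density tracking for heterogeneous noisy agents on a torus, under Assumption \ref{as:1}.
For convex cascades with unconstrained inputs and smooth nominal marginals, backstepping on the joint density realizes every regular solution of a convexified first-order model.
This describes all exactly trackable targets when the internal states are compact or the dynamics are position-independent.
For position-independent dynamics, approximate tracking with a margin implies exact tracking, provided that the target is a trigonometric polynomial or one type is a nondegenerate cascade.
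The designs use the agents' models, and they neither prescribe the convergence rate nor minimize the input.
Reflecting boundaries, targets that vanish somewhere, and input constraints for position-dependent dynamics are not covered here.

\end{document}
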